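\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{question}[thm]{Question}
\newtheorem{introthm}{Theorem}
\newtheorem{restated}{Theorem}

\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Fac}{Fac}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\cA{\mathcal A}
\def\cD{\mathcal D}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cH{\mathcal H}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cN{\mathcal N}
\def\cP{\mathcal P}
\def\scC{\mathscr C}
\renewcommand{\emptyset}{\varnothing}

\title{Convex Neural Codes Below No Oriented Matroid}
\author{Claude}
\date{Autonomous unpublished manuscript}

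\begin{document}

\begin{abstract}
Kunin, Lienkaemper, and Rosen showed that a neural code can be realized by interiors of convex polytopes exactly when it lies below the code of a representable oriented matroid. We prove that finite oriented matroids do not account for all convex codes, even if non-representable matroids of every rank are allowed, and that no algorithm can tell which convex codes they account for. Given a Turing machine, we compute a code with an open convex realization in $\R^4$. If the machine halts, the code has a polytopal realization in $\R^4$. Otherwise it lies below no oriented matroid.

It follows that the codes below oriented matroids have no effective axiomatization, and that the number of matroid elements they require outgrows every computable function. We also construct a code such that infinitely many of the oriented matroids above it are minimal under deletion and contraction. The main tool is a rigidity result for codes of central hyperplane arrangements in dimension at least three.
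\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A neural code on $n$ neurons is a family $\scC\subseteq 2^{[n]}$ whose members, the codewords, list the groups of neurons that fire together. Suppose that neuron $i$ responds to the stimuli in a set $U_i$, as a hippocampal place cell responds to a region of space. Then the code records how the sets $U_i$ overlap and cover one another \cite{CIVY}. It is \emph{convex} in $\R^d$ if these sets and the stimulus space can be chosen open and convex in $\R^d$, and \emph{polytope convex} if they can be chosen to be interiors of convex polytopes.

Both properties pass to minors in the partial order on codes defined by Jeffs \cite{Jmor}. Kunin, Lienkaemper, and Rosen \cite{KLR} connected this order with oriented matroids. The positive parts of the covectors of an oriented matroid $\cM$ form a code $\mathsf L^+\cM$, and a code \emph{lies below} $\cM$ if it is a minor of $\mathsf L^+\cM$. Their Theorem~1 states that a code is polytope convex if and only if it lies below a representable oriented matroid. They also gave a reduction showing that convexity and polytope convexity are $\exists\R$-hard to decide, and they conjectured that their characterization holds for all convex codes. Bukh and Jeffs \cite{BJ} proved this for planar codes. Jeffs and Trang \cite{JT} described the covering relations of the order, with the aim of climbing from a code to a matroid above it.

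One might hope that non-representable matroids supply whatever the representable ones miss, since pseudospheres can bend and need not obey the theorems of projective geometry. Indeed, the codes shown in \cite{KLR} to lie below no oriented matroid, namely those with local obstructions and the sunflower codes of \cite{Jsun}, are all non-convex. We show first that even this weakening of the conjecture fails. As in \cite{KLR}, all oriented matroids are finite.

\begin{introthm}\label{T:example}
There is a code which is convex in $\R^4$ and lies below no oriented matroid, representable or not.
\end{introthm}

Our main result says that such codes cannot be separated algorithmically from polytope convex ones.

\begin{introthm}\label{T:main}
There is an algorithm which, given a Turing machine $T$, outputs a code $\scC_T$ that is convex in $\R^4$ and has the following properties.
\begin{enumerate}[(a)]
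\item If $T$ halts on the empty input, then $\scC_T$ is polytope convex in $\R^4$, and so lies below a representable oriented matroid.
\item Otherwise, $\scC_T$ lies below no oriented matroid.
\end{enumerate}
\end{introthm}

This settles several questions from \cite[Section 6]{KLR}. It is asked there whether the codes below oriented matroids can be described by combinatorial axioms, and how two functions $M(n)$ and $H(n)$ grow. Here $M(n)$ is the least $N$ such that every code on $n$ neurons which lies below an oriented matroid lies below one with at most $N$ elements. The function $H(n)$ is defined in the same way using only representable oriented matroids.

\begin{introthm}\label{T:growth}
Lying below an oriented matroid and being polytope convex are both $\Sigma^0_1$-complete properties of codes, and both remain undecidable for codes promised to be convex in $\R^4$. Each of $M(n)$ and $H(n)$ eventually exceeds every computable function.
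\end{introthm}

In particular, the codes below oriented matroids cannot be described by a computable list of axioms for which one algorithm tests whether a given code satisfies a given axiom. The same section of \cite{KLR} asks whether a code has only finitely many minor-minimal matroids above it. For minors in the usual matroid sense, the answer is no.

\begin{introthm}\label{T:minimal}
There is a polytope convex code $\scC$ such that infinitely many non-isomorphic oriented matroids are minimal, under deletion and contraction, among those above $\scC$.
\end{introthm}

The closest earlier undecidability result is that of Chen, Frick, and Shiu \cite{CFS} for good cover codes, a class which contains all convex codes. In a different setting, Monniaux \cite{Mon} proved that the existence of polyhedral invariants for linear transition systems is undecidable. Since every code $\scC_T$ is convex, our results do not address the decidability of convexity itself. We also leave open whether $\R^4$ can be replaced by $\R^3$.

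The difficulty is that a matroid above a code can have any rank and need not have coordinates. We cannot restrict to the span of a few points or separate two convex sets by a hyperplane. Instead, we force the existence of a covector near which the matroid has rank four and prescribed neurons are exact half-spaces. This argument builds on two ingredients of the treatment of sunflower codes in \cite{KLR}: contractibility, and the fact that sets entered in one step of the tope graph share a bounding element. We then move polygons between planes by perspectivities, in the spirit of von Staudt constructions and of \cite{RG}. In a matroid these maps permute finitely many edges, and the permutations encode a periodic tiling. In Euclidean space a disc satisfies all the constraints.

Section~\ref{S:background} collects background, and Section~\ref{S:rigid} proves the rigidity result. In Section~\ref{S:codes} we construct the codes and prove Theorem~\ref{T:example}. Section~\ref{S:undec} contains the proofs of the other three theorems, and Section~\ref{S:open} lists open questions.

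\section{Background}\label{S:background}

We recall what we need about codes and oriented matroids, and then describe the sets that play the role of polyhedra in an oriented matroid. Our reference for oriented matroids is \cite{BLSWZ}.

\subsection{Combinatorial codes}
Given sets $U_1,\dots,U_n$, the \emph{codeword} of a point $q$ is $\{i\mid q\in U_i\}$. The \emph{code} of the family in a set $\Omega$ consists of the codewords of the points of $\Omega$. The \emph{nerve} $\Delta(\scC)$ of a code consists of all subsets of its codewords.

A \emph{trunk} of $\scC$ is the empty set or a set of the form $\{c\in\scC\mid\sigma\subseteq c\}$. Trunks $T_1,\dots,T_m$ determine a \emph{morphism} $c\mapsto\{j\mid c\in T_j\}$. The \emph{minors} of $\scC$ are obtained by repeatedly passing to trunks and to images under morphisms.

\subsection{Oriented matroids}
Let $\cN=(E,\cL)$ be an oriented matroid with set of covectors $\cL$. We use signed elements $e\in\pm E$, with $X_{-e}=-X_e$, and say that $e$ lies in a flat if its underlying element does. The composition $X\circ Y$ agrees with $X$ where $X$ is nonzero and with $Y$ elsewhere. Covectors are ordered coordinatewise by $0<+$ and $0<-$, and the maximal ones are the \emph{topes}. The zero set $X^0$ of a covector is a flat. The topes determine the oriented matroid, and oriented matroids of rank two are representable.

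For $\sigma\subseteq\pm E$, put
\[ \cL(\sigma)=\{X\in\cL\mid X_e=+\text{ for all }e\in\sigma\}. \]
We call these sets, and the empty set, \emph{pseudopolyhedra}. Examples are the half-spaces $e^+=\cL(\{e\})$ and $e^-=\cL(\{-e\})$, and the \emph{star} $\st(Z)=\{X\mid X\geq Z\}$ of a covector. Deleting loops and repeated parallel elements changes neither the poset $\cL$ nor its pseudopolyhedra. We therefore assume that $\cN$ is simple whenever we work with pseudopolyhedra.

A set of covectors is viewed as a space through its order complex. We use the following standard facts \cite[Chapters 3--5]{BLSWZ}.
\begin{enumerate}[(M1)]
\item A nonempty pseudopolyhedron is contractible. Any two of its topes are joined by a path of its topes in which consecutive ones differ in exactly one element.
\item Restriction to $Z^0$ identifies $\st(Z)$ with the set of covectors of $\cN|Z^0$. If $Z^0$ has rank $\rho$, then $\st(Z)\setminus\{Z\}$ is a sphere of dimension $\rho-1$.
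\item If $a$ is not in the flat $F$, then any covector can be changed outside $F$ to a covector with any prescribed value at $a$.
\end{enumerate}
For contractibility in (M1), note that $\cL(\emptyset)$ has a least element, while any other nonempty $\cL(\sigma)$ is homotopy equivalent to an open cell of a pseudosphere subarrangement. Since pseudopolyhedra are upward closed, the nerve lemma \cite[Theorem 10.6]{Bj} shows that a union of pseudopolyhedra is homotopy equivalent to their nerve.

\subsection{Pseudopolyhedra}
Realizability by members of an intersection-closed family passes to minors \cite[Proposition 3.1]{KLR}. Apply this to the family consisting of $\emptyset$ and the sets $\cL(\sigma)$ with $\sigma\subseteq E$, which realizes $\mathsf L^+\cN$.

\begin{prop}[\cite{KLR}]\label{P:realize}
A code below $\cN$ is the code of a family of pseudopolyhedra of $\cN$ in a pseudopolyhedron $\Omega$.
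\end{prop}

Conversely, a realization by the family above exhibits a code as the image of a trunk of $\mathsf L^+\cN$. So a finite search decides whether a given code lies below a given oriented matroid.

\begin{lem}\label{L:facets}
Let $P$ be a nonempty pseudopolyhedron.
\begin{enumerate}[(a)]
\item There is a unique minimal set $\Fac P$ with $P=\cL(\Fac P)$. Its members, the \emph{facets}, are the $e$ for which there are topes $T\in P$ and $T'\notin P$ that differ only at $e$, with $T_e=+$.
\item For such $e$ and $T$, changing $T_e$ to $0$ gives a covector $X^e$. A pseudopolyhedron $P'\supseteq P$ contains $X^e$ if and only if $e\notin\Fac P'$.
\item If $P\supseteq\cL(\tau)\neq\emptyset$, then all facets of $P$ lie in the flat spanned by $\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\varphi$ be the set of signed elements described in (a). Every set defining $P$ contains $\varphi$, so $P\subseteq\cL(\varphi)$. A tope path in $\cL(\varphi)$ cannot leave $P$, so by (M1) all topes of $\cL(\varphi)$ lie in $P$. Thus for $X\in\cL(\varphi)$ and any tope $T$, both $X\circ T$ and $X\circ(-T)$ lie in $P$, which forces $X\in P$. This proves (a).

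For (b), covector elimination between $T$ and $T'$ produces $X^e$, and $X^e$ agrees with $T\in P'$ away from $e$. For (c), suppose a facet $e$ lies outside the flat. By (M3), some $X$ vanishes on $\tau$ and has $X_e=-$. Then $X\circ Y\in\cL(\tau)\setminus P$ for $Y\in\cL(\tau)$, a contradiction.
\end{proof}

A covector $Z$ \emph{touches} a nonempty pseudopolyhedron $P$ if $\st(Z)$ meets $P$. Equivalently, $Z$ is nonnegative on $\Fac P$. In this case $Z\circ Y\in P$ for every $Y\in P$. Hence:
\begin{equation}\label{E:touch}
\text{if $Z$ touches each of $P_1,\dots,P_m$ and $\textstyle\bigcap P_i\neq\emptyset$, then $\textstyle\bigcap P_i$ meets $\st(Z)$.}
\end{equation}
Under (M2), the intersection of any pseudopolyhedron with $\st(Z)$ is a pseudopolyhedron of $\cN|Z^0$.

\section{Codes that force hyperplanes}\label{S:rigid}

Pseudopolyhedra with the same code as a family of half-spaces need not be half-spaces. In this section we show that, once enough auxiliary half-spaces are added, the original ones must be half-spaces in the star of some covector. Families of linear forms are indexed and may contain repetitions.

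\begin{defn}
Let $\cA$ be a finite family of nonzero linear forms on $\R^k$, and let $\scC(\cA)$ be the code of the half-spaces $\{\alpha>0\}$ in $\R^k$. A family $(U_\alpha)_{\alpha\in\cA}$ of pseudopolyhedra \emph{models} $\cA$ in a pseudopolyhedron $\Omega$ if its code in $\Omega$ is contained in $\scC(\cA)$ and has the same nerve as $\scC(\cA)$.
\end{defn}

A \emph{frame} of $\cA$ is a subfamily of $k+1$ forms which span the dual space and satisfy a linear relation with all coefficients positive. The half-spaces of a frame cover $\R^k\setminus\{0\}$. Any $k$ of them have a common point, but all $k+1$ do not. For a basis $\xi=(\xi_1,\dots,\xi_k)$ of forms, let $\cA(\xi)$ consist of the nonzero combinations of the $\xi_i$ with coefficients in $\{0,\pm1,\pm2\}$.

\begin{lem}\label{L:frames}
Suppose $\cA\supseteq\cA(\xi)$. Then each member of $\cA$ belongs to a frame, and for each $p\neq0$ some frame has $k$ members that are positive at $p$.
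\end{lem}

\begin{proof}
We may permute and negate the $\xi_i$. Write $\alpha\in\cA$ as $\sum_{i\leq m}c_i\xi_i$ with all $c_i>0$. Then $\alpha$ forms a frame with the basis
\[ -\xi_1-\sum_{j>m}\xi_j,\qquad -\xi_2,\dots,-\xi_m,\qquad \xi_{m+1},\dots,\xi_k. \]
For the second statement, arrange that all $\xi_i(p)\geq0$ and put $\zeta=\sum\xi_i$. The frame $\zeta+\xi_1,\dots,\zeta+\xi_k,-\zeta$ has the required property.
\end{proof}

The next lemma finds a covector that behaves like the origin. It makes no assumption on the rank of $\cN$.

\begin{lem}\label{L:origin}
Let $k\geq2$ and $\cA\supseteq\cA(\xi)$, and suppose $(U_\alpha)$ models $\cA$ in $\Omega$. Then there is $Z\in\Omega$ such that $Z^0$ has rank $k$, the family models $\cA$ in $\st(Z)$, and $Z$ is the only member of $\st(Z)$ outside $\bigcup U_\alpha$.
\end{lem}

\begin{proof}
Put $Q=\Omega\setminus\bigcup U_\alpha$. Call a pseudopolyhedron $\Omega'\subseteq\Omega$ \emph{essential} if $\widetilde H_{k-1}(\Omega'\setminus Q)\neq0$. For any frame $B$, the sets $U_\alpha\cap\Omega'$ with $\alpha\in B$ have union $\Omega'\setminus Q$, and their nerve is a subcomplex of the boundary $\partial B$ of the simplex on $B$. By the nerve lemma,
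\begin{equation}\label{E:ess}
\text{$\Omega'$ is essential}\iff\text{any $k$ of the sets $U_\alpha$, $\alpha\in B$, have a common point in $\Omega'$.}
\end{equation}
In particular, the right side does not depend on $B$, and $\Omega$ is essential. Choose an essential $\Omega'$ that is minimal under inclusion. It is contractible, so it meets $Q$.

\medskip
\noindent\textbf{Claim 1:} $Q\cap\Omega'$ contains no tope.

Suppose it does. The set $\Omega'\setminus Q$ is nonempty and upward closed, so it also contains a tope. By (M1), there are topes $T\notin Q$ and $T'\in Q$ in $\Omega'$ that differ in a single element $e$, with $T_e=+$. Then $e$ is a facet of every $U_\alpha$ containing $T$.

The codeword of $T$ is that of a nonzero point of $\R^k$. By Lemma~\ref{L:frames} it contains $B\setminus\{\beta\}$ for some frame $B$ and some $\beta\in B$. Since $k\geq2$, any $k$ of the sets indexed by $B$ include one that is contained in $e^+$. By \eqref{E:ess}, $\Omega'\cap e^+$ is essential. It omits $T'$, contradicting minimality.

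\medskip
Now let $Z$ be maximal in $Q\cap\Omega'$, and let $\rho$ be the rank of $Z^0$. Then $\st(Z)\subseteq\Omega'$ and $\st(Z)\cap Q=\{Z\}$. Claim 1 gives $\rho\geq1$.

\medskip
\noindent\textbf{Claim 2:} $\rho=k$, and $\st(Z)$ is essential.

Choose $X>Z$. As before, its codeword contains $B\setminus\{\beta\}$ for some frame $B$. The sets $U_\alpha\cap\st(Z)$ with $\alpha\in B$ have union $\st(Z)\setminus\{Z\}$, which is a $(\rho-1)$-sphere. If $Z$ did not touch $U_\beta$, their nerve would be the simplex on $B\setminus\{\beta\}$, which is contractible. So $Z$ touches all $k+1$ sets. By \eqref{E:touch} their nerve in $\st(Z)$ is $\partial B$, and the claim follows.

\medskip
Every $\alpha$ belongs to a frame, so Claim 2 and \eqref{E:ess} show that $Z$ touches every $U_\alpha$. By \eqref{E:touch}, the family has the same nerve in $\st(Z)$ as in $\Omega$.
\end{proof}

Let $\cH$ be a nonempty finite family of nonzero forms. An \emph{envelope} of $\cH$ is a family $\cA=\bigsqcup_{h\in\cH}\cA(\xi^h)$, where each $\xi^h$ is a basis with first member $h$. It contains both $h$ and $-h$ for every $h\in\cH$.

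\begin{prop}\label{P:rigid}
Let $k\geq3$, let $\cA$ be an envelope of a family $\cH$ on $\R^k$, and suppose $(U_\alpha)$ models $\cA$ in $\Omega$. Then there are $Z\in\Omega$, with $Z^0$ of rank $k$, and signed elements $e_h$ of $Z^0$ such that
\[ U_{\pm h}\cap\st(Z)=e_h^\pm\cap\st(Z)\qquad\text{for all }h\in\cH. \]
Moreover, the sign vectors $(X_{e_h})_{h\in\cH}$ with $X\in\st(Z)$ are exactly the sign vectors taken by $\cH$ on $\R^k$.
\end{prop}

\begin{proof}
Take $Z$ from Lemma~\ref{L:origin} and pass to $\cN|Z^0$. We may now assume that $\cN$ has rank $k$, that the family models $\cA$ in all of $\cL$, and that no $U_\alpha$ contains the zero covector.

Fix one of the bases $\xi$ and an index $i$. Let $\cA_i$ consist of the forms in $\cA(\xi)$ that do not involve $\xi_i$, viewed as forms in $k-1$ variables. The sets indexed by $\cA_i$ model $\cA_i$ in $U_{\xi_i}$, and also in $U_{-\xi_i}$. Lemma~\ref{L:origin} supplies covectors $Z_i\in U_{\xi_i}$ and $Z_i'\in U_{-\xi_i}$. Their zero sets have rank $k-1$, so they are cocircuits.

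We claim that $Z_i'=-Z_i$. Both touch every $U_\alpha$ with $\alpha\in\cA_i$, and hence so does $X=Z_i\circ Z_i'$. If $X$ belonged to such a $U_\alpha$, then $\st(X)$ would lie in $U_\alpha$ and meet $U_{-\alpha}$, which is impossible. Since $X\in\st(Z_i)$, the last assertion of Lemma~\ref{L:origin} gives $X=Z_i$. Thus the support of $Z_i'$ is contained in that of $Z_i$. The two cocircuits are distinct, so they are opposite.

For $j\neq i$, every facet of $U_{\xi_j}$ or $U_{-\xi_j}$ is nonnegative on both $Z_i$ and $-Z_i$. These facets therefore lie in the flat $\bigcap_{i\neq j}Z_i^0$. Form this intersection one term at a time. Each term $Z_i^0$ removes the facets of $U_{\xi_i}$, which lie in all the other terms, so the rank drops at each of the $k-1$ steps. The flat thus has at most one element. The sets $U_{\xi_j}$ and $U_{-\xi_j}$ are nonempty and disjoint, so they are the two half-spaces of that element. Taking $\xi=\xi^h$ and $j=1$ defines $e_h$.

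Finally, the vectors $(X_{e_h})$ are the covectors of an oriented matroid on $\cH$. By the definition of a model, each is a sign vector of $\cH$, and every tope of $\cH$ occurs among them. The two oriented matroids have the same topes, so they are equal.
\end{proof}

One consequence is that the class of matroids in \cite[Theorem 1]{KLR} cannot be restricted in any essential way.

\begin{cor}
For each simple representable oriented matroid $\cM$ of rank at least three, there is a polytope convex code such that every oriented matroid above it has a restriction isomorphic to a reorientation of $\cM$.
\end{cor}

\begin{proof}
Take $\scC(\cA)$ for an envelope $\cA$ of a representation of $\cM$, and apply Propositions~\ref{P:realize} and~\ref{P:rigid}.
\end{proof}

\section{Convex codes from systems of cones}\label{S:codes}

We now translate systems of conditions on planar convex sets into codes. The disc will satisfy every such system, so that every resulting code is convex. An oriented matroid above the code will yield a solution with finitely many edges.

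\subsection{Cone systems}
Write points of $\R^3$ as $p=(x,y,z)$, and let
\[ \Lambda=\{p\mid z>\sqrt{x^2+y^2}\}. \]
We identify a cone in $\Lambda$ with its section at $z=1$, so that $\Lambda$ is the open unit disc. The following data are fixed once and for all.
\begin{itemize}
\item Forms $\ell_0=y$ and $\ell_1,\ell_2,\ell_3$, such that the three caps $\Lambda\cap\{\ell_i>0\}$ with $i\geq1$ are nonempty, pairwise disjoint, and contained in $\{\ell_0>0\}$.
\item Linear automorphisms $S_1,S_2,S_3$ of $\Lambda$ with $\ell_i\circ S_i=\ell_0$. These exist because the automorphisms act transitively on oriented chords of the disc and include the positive scalars.
\item An open convex polygon $\Theta$, with closure inside the disc, which meets $\{\ell_0<0\}$ and $\{\ell_1>0\}$.
\end{itemize}
Let $\cH_0$ consist of the forms defining $\Theta$, the four forms $\ell_i$, and $z+x$, $z-x$, $z+y$. For $\theta=(\theta_1,\theta_2)\in(0,\pi)^2$, let $R_j$ be rotation by $\theta_j$ about the $z$-axis. Put $\cG=\{R_1,R_2,S_1,S_2,S_3\}$.

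\begin{defn}
A \emph{cone system} $\Sigma$ consists of a finite set $\cK$ of symbols and finitely many conditions of the forms
\[ GK=K'\quad(G\in\cG)\qquad\text{and}\qquad K_1\cap\dots\cap K_a\subseteq K_1'\cup\dots\cup K_b'\quad(a,b\geq1). \]
A \emph{solution} is a choice of $\theta$, and of an open convex cone $K$ with $\Theta\subseteq K\subseteq\Lambda$ for each symbol, satisfying the conditions.
\end{defn}

Assigning $\Lambda$ to every symbol always gives a solution.

\subsection{The code of a cone system}\label{SS:code}
Write points of $\R^4$ as $(p,w)$, and let $\lambda_0(p,w)=p$. A \emph{route} for an invertible linear map $G$ of $\R^3$ consists of linear maps $\lambda_0,\lambda_1,\dots,\lambda_r=G^{-1}\lambda_0$ from $\R^4$ to $\R^3$ and nonzero forms $a_1,\dots,a_r$ on $\R^4$, such that $\lambda_{i-1}$ and $\lambda_i$ restrict to the same isomorphism $\ker a_i\to\R^3$.

Routes exist. Gaussian elimination gives $G=g_m\cdots g_1$ with invertible factors of the form $g_i(p)=p+\zeta_i(p)v_i$, where $\zeta_i$ is a form and $v_i$ is a vector. Then take
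\begin{align*}
\lambda_{2i-1}(p,w)&=(g_i\cdots g_1)^{-1}(p+wv_i), & a_{2i-1}&=w-\zeta_i(p),\\
\lambda_{2i}(p,w)&=(g_i\cdots g_1)^{-1}p, & a_{2i}&=w.
\end{align*}
Fix a route for each $G\in\cG$. For $R_j$, put $s_j=\tan(\theta_j/2)$ and use the factorization of a plane rotation into three shears \cite{Paeth}:
\[ \begin{pmatrix}1&-s_j\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\2s_j/(1+s_j^2)&1\end{pmatrix}
\begin{pmatrix}1&-s_j\\0&1\end{pmatrix}. \]

Let $\cP$ be the family of all maps in the five routes, with $\lambda_0$ listed once. Let $\cH$ consist of all the forms $a_i$ and all $\eta\circ\lambda$ with $\eta\in\cH_0$ and $\lambda\in\cP$. Their coefficients lie in the field $\R(s_1,s_2)$, and we choose an envelope $\cA$ of $\cH$ over this field. Outside a proper algebraic set of parameters, these forms are defined and the same subfamilies are independent as over the field.

Consider the code in $\R^4$ of the cones $\{\alpha>0\}$ for $\alpha\in\cA$ and $\lambda^{-1}(\Lambda)$ for $\lambda\in\cP$. By the Tarski--Seidenberg theorem, its finitely many possible values partition the parameters $(s_1,s_2)$ into semialgebraic sets. So it equals a fixed code $\scC_0$ on some nonempty open set $O$ of angles avoiding the exceptional set. Fix $\theta^*\in O$. From now on, all solutions have $\theta\in O$.

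The neurons for a system $\Sigma$ are the members of $\cA\sqcup(\cK\times\cP)$. The \emph{code of a solution} is the code in $\R^4$ of the cones $\{\alpha>0\}$ and $\lambda^{-1}(K)$. Let $\Delta_\Sigma$ be its nerve when every $K$ equals $\Lambda$. This is obtained from $\Delta(\scC_0)$ by duplicating vertices, so it does not depend on $\theta$. For $c\in\Delta_\Sigma$ and $h\in\cH$, let $c(h)$ be $+$ if $h\in c$, be $-$ if $-h\in c$, and be $0$ otherwise.

\begin{defn}
The code $\scC_\Sigma$ consists of all $c\in\Delta_\Sigma$ that satisfy the following conditions, for all symbols $K$ and all $\lambda\in\cP$.
\begin{enumerate}[(C1)]
\item $c\cap\cA\in\scC(\cA)$.
\item If $c(\eta\circ\lambda)=+$ for every form $\eta$ defining $\Theta$, then $(K,\lambda)\in c$. If $(K,\lambda_0)\in c$, then $(c(\eta\circ\lambda_0))_{\eta\in\cH_0}$ is the sign vector of a point of $\Lambda$.
\item At each step of each route, if $c(a_i)=0$, then $(K,\lambda_{i-1})\in c\iff(K,\lambda_i)\in c$.
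\item For each equation $GK=K'$ of $\Sigma$, we have $(K,\lambda_r)\in c\iff(K',\lambda_0)\in c$, where $\lambda_r$ ends the route for $G$.
\item For each inclusion of $\Sigma$, if $c$ contains every $(K_i,\lambda_0)$, then it contains some $(K_j',\lambda_0)$.
\end{enumerate}
\end{defn}

This definition refers only to $\Sigma$ and to fixed finite tables, so $\scC_\Sigma$ is computable from $\Sigma$. The code of every solution is contained in $\scC_\Sigma$. To obtain the remaining codewords, we use the chipping construction of Cruz, Giusti, Itskov, and Kronholm \cite[Lemma 3.1]{CGIK}, adapted to polytopes.

\begin{lem}\label{L:chip}
Let $\scC$ be the code in $\R^4$ of open convex cones $W_i$, and let $\scC\subseteq\scC'\subseteq\Delta(\scC)$. Then $\scC'$ is convex in $\R^4$. If the cones are polyhedral, it is polytope convex in $\R^4$.
\end{lem}

\begin{proof}
For $\tau\in\scC'\setminus\scC$, choose distinct unit vectors $q_\tau\in\bigcap_{i\in\tau}W_i$. Let $\Omega$ be the interior of a polytope lying between the balls of radii $1$ and $1+\varepsilon$ about the origin. For small $\varepsilon>0$, the caps
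\[ C_\tau=\{q\in\Omega\mid\langle q,q_\tau\rangle\geq1-\varepsilon\} \]
are nonempty and pairwise disjoint, and $C_\tau\subseteq\bigcap_{i\in\tau}W_i$. Remove from $W_i\cap\Omega$ every cap $C_\tau$ with $i\notin\tau$. This amounts to intersecting with finitely many open half-spaces. The codeword on $C_\tau$ becomes $\tau$, and nothing changes outside the caps. All codewords of $\scC$ still occur near the origin.
\end{proof}

Call $\Sigma$ \emph{approximable} if it has a sequence of solutions by polygons, with angles tending to $\theta^*$, such that each compact subset of $\Lambda$ is eventually contained in all the cones of the solution.

\begin{prop}\label{P:upper}
The code $\scC_\Sigma$ is convex in $\R^4$. If $\Sigma$ is approximable, then $\scC_\Sigma$ is polytope convex in $\R^4$.
\end{prop}

\begin{proof}
For the first statement, apply Lemma~\ref{L:chip} to the solution with angles $\theta^*$ and all cones equal to $\Lambda$. In this solution, choose for each face of $\Delta_\Sigma$ a point $q$ common to the corresponding cones. It satisfies conditions of the forms $\alpha(q)>0$ and $\lambda(q)\in\Lambda$. For $\theta$ near $\theta^*$ the inequalities persist, and these points $\lambda(q)$ stay in a compact subset of $\Lambda$. Thus a late member of an approximating sequence has nerve $\Delta_\Sigma$, and Lemma~\ref{L:chip} applies to it.
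\end{proof}

\subsection{Solutions in oriented matroids}
Linear maps have no meaning in a general oriented matroid, but a trace of them survives. A \emph{partial symmetry} is an injective map $\gamma$ from a subset of $\pm E$ to $\pm E$ such that, for each covector $X$, some covector $X'$ satisfies $X'_{\gamma(e)}=X_e$ for all $e$ in the domain. Compositions of partial symmetries are partial symmetries.

\begin{lem}\label{L:transport}
Let $F,F'$ be flats of a simple oriented matroid, and let $a$ lie in neither. For $e\in\pm F$ and $e'\in\pm F'$, write $\pi(e)=e'$ if $X_e=X_{e'}$ whenever $X_a=0$. Then $\pi$ is a partial symmetry.

If nonempty pseudopolyhedra $P$ and $P'$ have their facets in $F$ and $F'$ respectively, and agree on $\{X\mid X_a=0\}$, then $\pi$ maps $\Fac P$ bijectively onto $\Fac P'$.
\end{lem}

\begin{proof}
By (M3), the contraction $\cN/a$ has the same restrictions to $F$ and to $F'$ as $\cN$ does. These restrictions are simple, so $\pi$ is well defined and injective. Given $X$, a covector $X'$ that agrees with $X$ on $F$ and vanishes at $a$ satisfies $X'_{\pi(e)}=X_e$.

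For the same reason, $\Fac P$ and $\Fac P'$ remain minimal defining sets in $\cN/a$, where they define the same nonempty pseudopolyhedron. By Lemma~\ref{L:facets}(a) they coincide in the simplification of $\cN/a$. This is the second assertion.
\end{proof}

\begin{defn}
A \emph{combinatorial solution} of $\Sigma$ consists of a simple oriented matroid $\cF$ of rank three, pseudopolyhedra $P_K$ for $K\in\cK$, signed elements $d_0,\dots,d_3$, and partial symmetries $\gamma_G$ for $G\in\cG$, with the following properties.
\begin{enumerate}[(P1)]
\item The $P_K$ satisfy the inclusions of $\Sigma$. For each equation $GK=K'$, the map $\gamma_G$ takes $\Fac P_K$ bijectively onto $\Fac P_{K'}$.
\item $\gamma_{S_i}(d_0)=d_i$ for $i=1,2,3$, and $d_1^+\cap d_2^+\neq\emptyset$.
\item Each $P_K$ meets $d_0^-$ and $d_1^+$, and its facets span $\cF$. The sets $P_K\cap d_i^+$ for $i=1,2,3$ are pairwise disjoint and contained in $d_0^+$.
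\end{enumerate}
\end{defn}

\begin{prop}\label{P:lower}
Let $\scC$ be $\scC_\Sigma$ or the code of a solution of $\Sigma$. If $\scC$ lies below an oriented matroid $\cN$, then $\Sigma$ has a combinatorial solution.
\end{prop}

\begin{proof}
By Proposition~\ref{P:realize}, $\scC$ is realized by pseudopolyhedra $U_\alpha$ and $U_{K,\lambda}$. Its restriction to $\cA$ is $\scC(\cA)$, so Proposition~\ref{P:rigid} applies, with the forms evaluated at $\theta^*$. Pass to the star it provides. Now $\cN$ has rank four, and the elements $e_h$ have the oriented matroid of $\cH$. The codeword $c$ of any covector $X$ satisfies (C1)--(C5), with $c(h)=X_{e_h}$.

For $\lambda\in\cP$, let $F_\lambda$ be the flat spanned by the $e_{\eta\circ\lambda}$ with $\eta\in\cH_0$, and put $F=F_{\lambda_0}$. Ranks can be computed in $\cH$. Hence each $F_\lambda$ has rank three, and along each route we have $F_{\lambda_r}=F$ and $e_{a_i}\notin F_{\lambda_{i-1}}\cup F_{\lambda_i}$.

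By (C2), $U_{K,\lambda}$ contains the nonempty pseudopolyhedron defined by the elements corresponding to $\lambda^{-1}(\Theta)$. Lemma~\ref{L:facets}(c) places its facets in $F_\lambda$. By (C3) and Lemma~\ref{L:transport}, step $i$ of a route gives a partial symmetry $\pi_i$, independent of $K$, which takes the facets of $U_{K,\lambda_{i-1}}$ onto those of $U_{K,\lambda_i}$. It also sends $e_{\eta\circ\lambda_{i-1}}$ to $e_{\eta\circ\lambda_i}$, because the two forms agree on $\ker a_i$.

Let $\cF=\cN|F$, let $P_K$ be defined by the facets of $U_{K,\lambda_0}$, and let $d_i=e_{\ell_i\circ\lambda_0}$. Let $\gamma_G$ be the composition of the $\pi_i$ along the route for $G$. Conditions (C4) and (C5) give (P1). Property (P2) holds because $\ell_0\circ S_i^{-1}=\ell_i$ and because $\ell_1,\ell_2$ are independent.

By (C2), the sign vectors of $P_K$ on $\cH_0$ include those of $\Theta$ and are among those of $\Lambda$. This gives all of (P3) except the spanning statement. It also puts $P_K$ in the positive half-spaces of the three independent elements corresponding to $z+x$, $z-x$, $z+y$. By Lemma~\ref{L:facets}(c), these lie in the flat spanned by $\Fac P_K$.
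\end{proof}

\subsection{No pseudopolygon has the symmetries of the disc}
The maps $S_i$ carry a half-disc onto each of three disjoint caps inside it. Counting edges shows that a finite object cannot behave this way.

\begin{lem}\label{L:nodisc}
In a combinatorial solution, there is no symbol $K$ such that $\gamma_{S_1}$, $\gamma_{S_2}$, and $\gamma_{S_3}$ all permute $\Fac P_K$.
\end{lem}

\begin{proof}
Suppose that they do, and write $P=P_K$. An \emph{$i$-witness} for a facet $e$ is a covector that is zero on $e$, positive on the other facets, and positive on $d_i$. Let $A_i$ be the set of facets with an $i$-witness. For $i\geq1$, the map $\gamma_{S_i}$ sends $A_0$ injectively into $A_i$.

Choose $Y\in P\cap d_0^-$. If $X$ is an $i$-witness with $i\geq1$, then $X\circ Y\in P\cap d_i^+$. By (P3),
\begin{equation}\label{E:witness}
X_{d_0}=+\qquad\text{and}\qquad X_{d_j}\neq+\quad\text{for }j\in\{1,2,3\}\setminus\{i\}.
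\end{equation}
Thus $A_i\subseteq A_0$. These sets are finite, so $A_0=A_1=A_2=A_3$.

This common set is nonempty. Indeed, $d_1^+$ contains a tope of $P$ and a tope of $d_1^+\cap d_2^+$, and the latter is outside $P$. A path between them in $d_1^+$ leaves $P$ across a facet $e$. The resulting covector $X^e$ is a $1$-witness.

Take $i$-witnesses for this $e$, for $i=1,2,3$. They are covectors of the rank two oriented matroid $\cF/e$, and all are positive on a second facet $f$. In a representation of $\cF/e$, they are therefore sign vectors of three points on the affine line $f=1$. Say the $i$-th point lies between the other two. By \eqref{E:witness}, the form representing $d_i$ is positive at this point and nonpositive at the other two, which is impossible.
\end{proof}

\begin{restated}
There is a code which is convex in $\R^4$ and lies below no oriented matroid.
\end{restated}

\begin{proof}
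Let $\Sigma$ have one symbol $K$ and the three equations $S_iK=K$. The code $\scC_\Sigma$ is convex in $\R^4$ by Proposition~\ref{P:upper}. By Lemma~\ref{L:nodisc} and Proposition~\ref{P:lower}, it lies below no oriented matroid.
\end{proof}

\section{Lying below an oriented matroid is undecidable}\label{S:undec}

We next use the two rotations to write a periodic tiling on the edges of a polygon. Lemma~\ref{L:nodisc} will guarantee that at least one edge carries a tile.

\subsection{Tilings on the edges of a polygon}
A \emph{domino system} $\cD=(D,D_1,D_2)$ is a finite set $D$ of tiles with two relations $D_j\subseteq D\times D$. A \emph{tiling} is a map $f:\Z^2\to D$ with $(f(u),f(u+\mathbf e_j))\in D_j$ for all $u$ and $j=1,2$. It is \emph{periodic} if it factors through $(\Z/n)^2$ for some $n\geq1$.

\begin{thm}[Gurevich and Koryakov \cite{GK}; see also \cite{Jea}]\label{T:GK}
From a Turing machine one can compute a domino system which has a periodic tiling if and only if the machine halts on the empty input.
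\end{thm}

Call a tiling \emph{cyclic} if it factors through a finite cyclic quotient of $\Z^2$. Cyclic tilings are periodic.

\begin{lem}\label{L:cyclic}
The system in Theorem~\ref{T:GK} can be chosen to have a cyclic tiling whenever the machine halts.
\end{lem}

\begin{proof}
Add a copy $\hat t$ of each tile $t$. Horizontally, allow in addition all pairs $(t,\hat t)$, and the pairs $(\hat s,t)$ with $(s,t)\in D_1$. Vertically, allow in addition the pairs $(\hat s,\hat t)$ with $(s,t)\in D_2$. In a tiling, the new tiles fill whole columns, each a copy of an old column immediately to its left. Deleting these columns from a periodic tiling leaves a periodic tiling by the old system.

Conversely, take an old tiling of period $n$ and insert a copy after every $n$-th column. The result factors through the cyclic group $\Z/(n+1)\times\Z/n$.
\end{proof}

\begin{defn}
The cone system $\Sigma(\cD)$ has symbols $I$, $J$, and $J_t$ for $t\in D$. Its conditions, for $j=1,2$, $i=1,2,3$, and $s,t\in D$, are as follows.
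\begin{enumerate}[(D1)]
\item $R_jI=I$.
\item $I\subseteq J_t$, and $J_s\cap J_t\subseteq I$ when $s\neq t$.
\item $I\subseteq R_j^2J_s\subseteq I\cup\bigcup_{t:(s,t)\in D_j}J_t$.
\item $I\subseteq J\subseteq I\cup\bigcup_tJ_t$.
\item $S_iI\subseteq J$ and $I\subseteq S_iJ$.
\end{enumerate}
Here $R_jJ_s$, $R_j^2J_s$, $S_iI$, and $S_iJ$ stand for further symbols, each introduced by one equation of the form $GK=K'$.
\end{defn}

One should picture $I$ as a polygon, $J$ as $I$ with a cap on every edge, and $J_t$ as $I$ with caps on the edges that carry the tile $t$.

\begin{prop}\label{P:complete}
If $\cD$ has a cyclic tiling, then $\Sigma(\cD)$ is approximable.
\end{prop}

\begin{proof}
The tiling gives a map $f:\Z/m\to D$ and elements $b_1,b_2\in\Z/m$ with $(f(u),f(u+b_j))\in D_j$ for all $u$. Let $N$ be a large multiple of $2m$. Choose integers $p_j\equiv b_j\pmod m$ such that $\theta_j=2\pi p_j/N$ is within $2\pi m/N$ of $\theta_j^*$.

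Let $I$ be an open regular $N$-gon inscribed in the unit circle. The polygons $S_iI$ and $S_i^{-1}I$ are also inscribed. Take the vertices of these seven polygons and all their rotations by multiples of $2\pi/N$, and let $J$ be the open polygon with these vertices. Then (D1) and (D5) hold.

Number the edges of $I$ counterclockwise by $u\in\Z/N$. Let $C_u$ be the part of $J$ on or beyond the line of edge $u$. Because $J$ lies in the open disc, the $C_u$ are pairwise disjoint, and they partition $J\setminus I$. Give edge $u$ the tile $f(\lfloor u/2\rfloor)$, which is well defined since $2m$ divides $N$. Obtain $J_t$ from $J$ by removing the $C_u$ whose tile is not $t$. This is an open convex polygon, and (D2) and (D4) hold. The rotation $R_j^2$ sends $C_u$ to $C_{u+2p_j}$, which gives (D3).

Every polygon in this assignment lies in $\Lambda$ and contains $I$ or some $S_iI$. So as $N\to\infty$ they all eventually contain any given compact subset of $\Lambda$. In particular they eventually contain $\Theta$.
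\end{proof}

\begin{prop}\label{P:sound}
If $\Sigma(\cD)$ has a combinatorial solution, then $\cD$ has a periodic tiling.
\end{prop}

\begin{proof}
For each facet $e$ of $P_I$, fix $X^e$ as in Lemma~\ref{L:facets}(b). Say that $e$ \emph{carries} $t$ if $X^e\in P_{J_t}$, or equivalently if $e\notin\Fac P_{J_t}$. Since $X^e\notin P_I$, condition (D2) shows that a facet carries at most one tile. By (D1), the maps $\delta_j=\gamma_{R_j}^2$ permute $\Fac P_I$.

\medskip
\noindent\textbf{Claim 1:} Some facet carries a tile.

Otherwise $P_{J_t}\subseteq P_I$ for all $t$, so $P_J=P_I$ by (D4). Then $P_{S_iI}$ and $P_{S_iJ}$ both have facet set $\gamma_{S_i}(\Fac P_I)$. Now (D5) gives
\[ P_I\subseteq P_{S_iJ}=P_{S_iI}\subseteq P_J=P_I. \]
So each $\gamma_{S_i}$ permutes $\Fac P_I$, contrary to Lemma~\ref{L:nodisc}.

\medskip
\noindent\textbf{Claim 2:} If $e$ carries $s$, then $\delta_j(e)$ carries a tile $t$ with $(s,t)\in D_j$.

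The facet set of $P_{R_j^2J_s}$ is $\delta_j(\Fac P_{J_s})$. By injectivity it does not contain $e'=\delta_j(e)$. The first inclusion of (D3) and Lemma~\ref{L:facets}(b) give $X^{e'}\in P_{R_j^2J_s}$. Since $X^{e'}\notin P_I$, the second inclusion provides $t$.

\medskip
\noindent\textbf{Claim 3:} $\delta_1$ and $\delta_2$ commute on $\Fac P_I$.

The facets span a rank three oriented matroid. In a pseudocircle representation of the restriction to them, $P_I$ is a $2$-cell with one edge for each facet. Two edges are consecutive on its boundary exactly when some covector vanishes on both and is positive on all other facets. A partial symmetry that permutes the facets preserves this relation. So $\gamma_{R_1}$ and $\gamma_{R_2}$ act as automorphisms of a cycle. Their squares are rotations of the cycle, and these commute.

\medskip
Let $e$ carry a tile, and let $f(u_1,u_2)$ be the tile carried by $\delta_1^{u_1}\delta_2^{u_2}(e)$. Both permutations have finite order, so Claims 2 and 3 show that $f$ is defined on $\Z^2$ and is a periodic tiling.
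\end{proof}

\begin{restated}
From a Turing machine $T$ one can compute a code $\scC_T$, convex in $\R^4$, which is polytope convex in $\R^4$ if $T$ halts on the empty input, and lies below no oriented matroid otherwise.
\end{restated}

\begin{proof}
Compute $\cD$ as in Lemma~\ref{L:cyclic}, and let $\scC_T=\scC_{\Sigma(\cD)}$. Propositions~\ref{P:upper} and~\ref{P:complete} give convexity, and polytope convexity if $T$ halts. If $\scC_T$ lies below an oriented matroid, then $\cD$ has a periodic tiling by Propositions~\ref{P:lower} and~\ref{P:sound}, so $T$ halts.
\end{proof}

\begin{rmk}
Before passing to a star, we used only composition, (M1), (M2), and the fact that a tope path leaves a pseudopolyhedron across one of its defining elements. All of these hold for the complexes of oriented matroids (COMs) of Bandelt, Chepoi, and Knauer \cite{BCK}, whose fibers are contractible and whose stars are oriented matroids. So the negative conclusions of Theorems~\ref{T:example} and~\ref{T:main} also hold for the codes of positive parts of covectors of COMs.
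\end{rmk}

\subsection{The size of a matroid above a code}

\begin{restated}
Lying below an oriented matroid and being polytope convex are $\Sigma^0_1$-complete, and remain undecidable for codes promised to be convex in $\R^4$. Each of $M(n)$ and $H(n)$ eventually exceeds every computable function.
\end{restated}

\begin{proof}
We can list all oriented matroids and test whether a code lies below each one. Representability is decidable by Tarski's theorem. Together with \cite[Theorem 1]{KLR}, this shows that both properties are recursively enumerable. Theorem~\ref{T:main} reduces the halting problem to each, using only codes that are convex in $\R^4$.

Let $g$ be computable; we may assume that it is nondecreasing. By the recursion theorem, there is a computable sequence of machines $T_0,T_1,\dots$ with the following behavior. Let $n_k$ be the total number of neurons of $\scC_{T_0},\dots,\scC_{T_k}$. The machine $T_k$ tests whether $\scC_{T_k}$ lies below an oriented matroid with at most $g(n_{k+1})$ elements. It runs forever if so, and halts if not.

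The first outcome contradicts Theorem~\ref{T:main}(b). Hence $T_k$ halts, $\scC_{T_k}$ lies below a representable oriented matroid, and every oriented matroid above it has more than $g(n_{k+1})$ elements. Adding unused neurons does not change the isomorphism class of a code. So for $n_k\leq n<n_{k+1}$, both $M(n)$ and $H(n)$ exceed $g(n_{k+1})\geq g(n)$.
\end{proof}

The statement about axioms in the introduction follows. Given such a list, searching for a violated axiom would enumerate the codes below no oriented matroid, and the problem would be decidable.

\subsection{Infinitely many minimal matroids}
For the last theorem we fix one system and vary the order of the rotation. We must prevent a small submatroid from realizing the code in an unintended way.

\begin{restated}
There is a polytope convex code with infinitely many non-isomorphic oriented matroids that are minimal, under deletion and contraction, among those above it.
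\end{restated}

\begin{proof}
Proposition~\ref{P:lower} remains valid if, in Section~\ref{SS:code}, we enlarge $\cH$ and use any envelope over $\R(s_1,s_2)$. View forms as points of projective $3$-space over this field, and call the present points of $\cH$ \emph{original}. Put
\[ c=2|\cP|,\qquad m_0=\max(|\cH|,5^4),\qquad m_i=m_0+i(c+1). \]

We add points in batches. In each batch the new points are chosen generically, so that they avoid all lines through two points of earlier batches. First, for each original point in turn and twice for each, choose a line through it that contains no other earlier point. If this is the $i$-th line $L_i$, add points of $L_i$ to $\cH$ until it has $m_i$ of them. Then add the families $\cA(\xi^h)$ one at a time, with generic bases beginning with $h$.

A line that has two points gains none in later batches. So $L_i$ has exactly $m_i$ points of $\cA$, all in $\cH$, and every other line has at most $m_0$. These counts persist for $\theta\in O$.

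Let $\Sigma$ have one symbol $I$ and the equation $R_1I=I$. For each large prime $N$, it has a solution in which $I$ is an inscribed regular $N$-gon and $R_1$ has order $N$. Let $\cM_N$ be the rank four oriented matroid of $\cA$ together with the forms $\eta\circ\lambda$, where $\lambda\in\cP$ and $\eta$ defines an edge of $I$. The code of the solution lies below $\cM_N$. The set of neurons is fixed, so the same code $\scC$ occurs for infinitely many $N$. It is polytope convex by \cite[Theorem 1]{KLR}. It suffices to show that, for these $N$, every minor $\cN$ of $\cM_N$ above $\scC$ has at least $N$ elements.

By Proposition~\ref{P:rigid}, $\cN$ has rank four, so it is a restriction of $\cM_N$. The map $h\mapsto e_h$ embeds the point configuration $\cH$ into that of $\cM_N$ and preserves ranks. No three edge forms of $I$ are dependent, so adding the forms $\eta\circ\lambda$ adds at most $c$ points to any line. The $m_i$ points of $\cH$ on $L_i$ must therefore be sent into a line $L_j$ with $j\geq i$. Distinct lines go to distinct lines, so $j=i$ for every $i$. Each original point is the intersection of two lines $L_i$, and hence is fixed.

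It follows that the flats $F_\lambda$ and the hyperplanes used in the proof of Proposition~\ref{P:lower} are the intended ones. So $\gamma_{R_1}$ sends any form $\eta\circ\lambda_0$ in its domain to a positive multiple of $\eta\circ R_1^{-1}\circ\lambda_0$. It permutes the facets of $P_I$, and by (P3) one of them is not a multiple of $z$. The orbit of that facet has $N$ members.
\end{proof}

\section{Open questions}\label{S:open}

\subsection{Dimension three}
Planar convex codes lie below representable oriented matroids \cite{BJ,KLR}, and Theorem~\ref{T:example} gives a code in $\R^4$ that lies below no oriented matroid. Our construction needs cones with a common apex and uses all directions around that apex, so it does not descend to an affine section.

\begin{question}
Does every code that is convex in $\R^3$ lie below some oriented matroid?
\end{question}

\subsection{Representability}
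There are non-convex codes below oriented matroids \cite{KLR}. With Theorem~\ref{T:example}, this shows that neither of the two classes contains the other. Both contain the polytope convex codes.

\begin{question}
Is there a convex code which lies below an oriented matroid, but below no representable one?
\end{question}

Theorem~\ref{T:growth} shows that $M(n)$ and $H(n)$ both outgrow all computable functions, but it does not compare them. The question from \cite{KLR} of whether they are equal remains open, as does the following variant.

\begin{question}
Is there a computable function $g$ such that every polytope convex code below an oriented matroid with $N$ elements lies below a representable one with at most $g(N)$ elements?
\end{question}

\end{document}
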